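# Understanding the Global Convergence of EM in Multi-Reference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-reference alignment is the problem of estimating a signal from noisy, randomly shifted copies. At a large noise level $\sigma$, it requires order $\sigma^6$ samples. The standard algorithm is expectation-maximization (EM), but its high-noise guarantees have been local, and the likelihood can have spurious local maxima. We prove global guarantees for band-limited signals on the circle with nonvanishing Fourier coefficients. When EM re-estimates the noise spectrum and starts from a cosine, or from a sufficiently blurred template, it recovers every such signal from $n=O(\sigma^6)$ samples. It attains the optimal error $O(\sigma^3/\sqrt n)$ within $O(\sigma^4\log n)$ iterations. EM with known noise also recovers every such signal from a cosine, using polynomially many samples in $\sigma$. If the power spectrum is strictly decreasing, it succeeds from a small random initialization with $O(\sigma^8)$ samples.

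## 1 Introduction

In multi-reference alignment (MRA), each observation is an unknown shift of one signal plus Gaussian noise. The model is a Gaussian mixture whose components share their parameters, and it serves as a basic abstraction of cryo-electron microscopy (cryo-EM). When the noise level $\sigma$ is large, the individual shifts cannot be estimated. A generic signal can nevertheless be recovered, and the optimal error from $n$ observations is of order $\sigma^3/\sqrt n$ [1, 2].

The algorithms known to attain this rate invert estimated moments. Practitioners mostly use EM [3, 4], and the statistical results do not imply that EM finds an accurate estimate, as Balanov, Huleihel and Bendory point out [5]. Two obstacles are known. The high-noise likelihood can have spurious local maxima [6, 7]. EM is also biased toward its initial template, whose Fourier phases it preserves even on pure noise [5]. This leaves open whether EM can recover every generic signal without a good initial estimate, and whether it can do so at the optimal sample size.

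We answer both questions affirmatively, for fixed bandwidth and large noise. The initialization is a single cosine. Its phase carries no bias, because changing that phase only shifts the template. EM then generates the higher harmonics from the first one, and we show that they appear with the correct phases. For the optimal sample size, we let EM estimate the noise variance at each frequency. Both ingredients, a low-pass template and an estimated noise spectrum, are standard in cryo-EM software [4].

We also analyze EM with known noise. It converges globally from the same cosine, with a larger sample requirement in our proof. For decreasing spectra, a small random initialization suffices, because the early iterations turn it into nearly a cosine.

## 2 Related works

The closest work is [5], which studies EM for cyclic shifts. It proves global convergence in the limit of vanishing noise. At high noise, it proves convergence near the truth and shows that order $\sigma^4$ iterations are needed there. Our results apply at high noise without proximity to the truth.

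High-noise expansions that connect the likelihood to moment matching were developed in [6, 7, 8], and Lemma 1 is an expansion of this kind. Benign landscapes are known in special cases [6], but spurious local optima occur both for cyclic shifts [6] and for the continuous shifts considered here [7, Theorem 3.4]. A guarantee for all generic signals must therefore follow the trajectory of the algorithm.

Recovering high frequencies from low ones is called frequency marching. It has been built explicitly into moment methods and approximate likelihood methods [9, 10, 11]. In our analysis it arises within EM, which updates all frequencies at every step. Nonconvex bispectrum fitting was observed to succeed empirically in [9], without a global guarantee.

For Gaussian mixtures in general, EM has local guarantees [12] and global guarantees for two symmetric components [13, 14]. Our treatment of small initialization in Lemma 6 linearizes at the origin, bounds the remainder and uses a spectral gap. This argument was used for matrix recovery in [15] and for the condensation of convolutional kernels in [16]. The Lyapunov function in Lemma 5 is an entropy of the kind used for reaction networks [17] and diagonal linear networks [18].

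## 3 Preliminaries

### 3.1 Some Notations

Let $[L]=\{1,\dots,L\}$ and $K=\{\pm1,\dots,\pm L\}$. A vector $\theta\in\mathbb C^L$ is extended to $K$ by $\theta_{-k}=\bar\theta_k$. It represents a real, mean-zero signal on the circle. In sums such as $\sum_{a+b=k}$, the ordered pair $(a,b)$ ranges over $K^2$. The all-ones vector is $\mathbf 1$. Shifts and the distance modulo shifts are
$$(S_\phi\theta)_k=e^{ik\phi}\theta_k,\qquad \operatorname{dist}(\theta,\theta')=\min_\phi\|\theta-S_\phi\theta'\|_2 .$$

### 3.2 Problem Setup

We observe
$$X^{(l)}_k=e^{ik\phi_l}\theta^*_k+\sigma\kappa_k\,\xi^{(l)}_k,\qquad k\in[L],\ l\in[n].$$
The $\xi^{(l)}_k$ are independent standard complex Gaussians. The fixed numbers $\kappa_k>0$ describe the noise spectrum, with $\kappa_k=1$ for white noise. The shifts $\phi_l$ may be arbitrary, provided they are independent of the noise. We write $\mathbb E_n$ for the sample average and set $\rho_k=|\theta_k^*|^2/\kappa_k^2$.

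EM uses a uniform prior on the shift. For $z\in\mathbb C^L$ and $k\in\mathbb Z$, define
$$Z_k(z)=\int_0^{2\pi}e^{-ik\phi}\exp\Big(\sum_{j\in K}z_je^{ij\phi}\Big)\frac{d\phi}{2\pi},\qquad f_k(z)=\frac{Z_k(z)}{Z_0(z)}.$$
Given a signal $\theta$ and noise variances $v_j$, the posterior mean of $e^{-ik\phi}$ is $f_k(z)$ with $z_j=\theta_j\bar X_j/v_j$. The EM update is
$$\theta_k^+=\mathbb E_n[X_kf_k(z)]. \tag{1}$$
We consider two versions.

- **Classical EM** uses the true variances $v_k=\sigma^2\kappa_k^2$.
- **Adaptive EM** treats the variances as unknown. Their exact M-step is $v_k^+=\mathbb E_n|X_k|^2-|\theta_k^+|^2$. We initialize them by the same formula, so (1) always uses $v_k=\mathbb E_n|X_k|^2-|\theta_k|^2$.

The $m$-th iterate is $\theta^m$. Every iteration uses the same sample.

## 4 Theory

The following assumption holds throughout.

**Assumption 1.** $L\ge4$, and $\theta_k^*\ne0$ for all $k\in[L]$.

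**Definition 1 (Low-pass initialization).** A vector $\theta^0$ is $(R,\varepsilon)$-low-pass if $R^{-1}\le|\theta_1^0|\le R$ and $|\theta_k^0|\le\varepsilon$ for all $k\ge2$.

**Remark 1.** The cosine $(1,0,\dots,0)$ is $(1,0)$-low-pass. If $\vartheta$ is any template with $R^{-1}\le|\vartheta_1|\le R$, its normalized Gaussian blur $\theta_k^0=e^{-b(k^2-1)}\vartheta_k$ is $(R,\varepsilon)$-low-pass for large $b$.

Fix $R\ge1$. Positive constants $c,C,\sigma_0$, and the constants in $O(\cdot)$, depend only on $L,\theta^*,\kappa$ and $R$. For $\delta\in(0,1)$, put
$$\eta=\frac{\sigma^3}{\sqrt{n\delta}}.$$
The population algorithm corresponds to $n=\infty$ and $\eta=0$.

**Theorem 1.** There are $c,C,\sigma_0$ such that the following holds for $\sigma\ge\sigma_0$ and $n\ge C\sigma^6/\delta$. With probability at least $1-\delta$, adaptive EM from every $(R,c)$-low-pass initialization satisfies
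$$\operatorname{dist}(\theta^m,\theta^*)\le Ce^{-cm/\sigma^4}+C\eta\qquad\text{for all }m\ge0. \tag{2}$$

For fixed $\delta$, the sample size and the limiting error have optimal order in $\sigma$ and $n$, even among estimators that know the noise [1, 2].

**Theorem 2.** Let $A=13L\rho_{\max}/\rho_{\min}$. For $\sigma\ge\sigma_0$ and $n\ge\sigma^{2A}/\delta$, with probability at least $1-\delta$, classical EM from every $(R,\sigma^{-A})$-low-pass initialization satisfies (2).

In particular, population EM converges from a cosine even for signals whose likelihood has spurious local maxima. For random initialization we add one condition.

**Assumption 2 (Decreasing spectrum).** $\rho_1>\rho_2>\dots>\rho_L$.

**Theorem 3.** Under Assumption 2, there are $c,C,\sigma_0$ such that the following holds for $\sigma\ge\sigma_0$ and $n\ge\sigma^8/\delta$. Draw $\theta^0$ uniformly from a sphere of radius $0<\varepsilon\le\sigma^{-C}$ about the origin. With probability at least $1-\delta-L\sigma^{-2}$, classical EM satisfies
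$$\operatorname{dist}(\theta^m,\theta^*)\le Ce^{-c(m-m_0)/\sigma^4}+C\eta\qquad\text{for all }m\ge m_0:=C\sigma^2\log(1/\varepsilon).$$

The proofs are in the appendix. They use the coordinates $t_k=\theta_k/\theta_k^*$, in which nonnegative real vectors are the signals with correct phases. After a shift, a cosine is such a vector. On the time scale of $\sigma^4$ iterations, adaptive EM follows
$$\dot t_k=F_k(t):=\frac12\sum_{a+b=k}\rho_a\rho_b\big(t_at_b-t_k|t_at_b|^2\big). \tag{3}$$
This flow preserves the nonnegative orthant, and every trajectory there with $t_1>0$ converges to $\mathbf 1$.

Classical EM has an additional, faster motion that fits the power spectrum. It amplifies each harmonic whether or not its phase is correct, and so it also amplifies sampling errors. This is why our bounds for classical EM require more data. Estimating the noise spectrum cancels that motion.

**Remark 2 (Cyclic shifts).** The theorems apply to cyclic shifts of a signal in $\mathbb R^d$ with $d=2L+1$, since the true shifts are arbitrary. The mean is estimated by averaging. The algorithm still integrates over the circle, so it returns approximately $S_\psi\theta^*$ for some real $\psi$. Since $\mathbb E[X_1X_L^2]=\theta_1^*(\theta_L^*)^2$, the ratio $\theta_1\theta_L^2/\mathbb E_n[X_1X_L^2]$ estimates $e^{id\psi}$. This determines the fractional shift to accuracy $O(\eta)$, with additional failure probability $\delta$.

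## 5 Conclusion

EM solves high-noise MRA from an initialization that contains no information about the signal. With an estimated noise spectrum, it does so at the optimal sample size. Our bounds are for a fixed signal and bandwidth, and we do not claim polynomial dependence on $L$. It remains open whether classical EM needs more than order $\sigma^6$ samples from these initializations, and whether similar results hold for three-dimensional rotations.

## A The EM Map at High Noise

### A.1 Normalization

Shifting an observation does not change $X_kf_k(z)$, so we may take every true shift to be zero. The update also commutes with shifts of $\theta$. Put
$$s=\sigma^{-1},\qquad \zeta=(n\delta)^{-1/2}=s^3\eta,\qquad \alpha_k=s\theta_k^*/\kappa_k,\qquad Y_k=\alpha_k+\xi_k,\qquad p_k=\mathbb E_n|Y_k|^2 .$$
Thus $|\alpha_k|^2=s^2\rho_k$. Throughout, $s$ and $\eta$ are sufficiently small, and estimates are uniform for $t$ in a fixed bounded set.

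In the coordinates $t$, the update is the map $\Psi$ given by
$$\alpha_k\Psi_k(t)=\mathbb E_n[Y_kf_k(z)],\qquad z_j=w_j\bar Y_j,\qquad w_j=\alpha_j\omega_j .$$
Here $\omega_j=t_j$ for classical EM, and $\omega_j=t_j/(p_j-s^2\rho_j|t_j|^2)$ for adaptive EM. The population map $\Psi^\infty$ replaces $\mathbb E_n$ by $\mathbb E$, including in $p_j$.

We have $\Psi^\infty(\mathbf 1)=\mathbf 1$. To see this, give the observation a uniform shift $\phi$. At the true parameters, the expected update is $\mathbb E[X_k\mathbb E(e^{-ik\phi}\mid X)]=\theta_k^*$.

The identities $|f_k|\le1$ and $\partial f_k/\partial z_j=f_{k-j}-f_kf_{-j}$ show that every derivative of $f_k$ is bounded. Gaussian integration by parts gives $\mathbb E[\xi_kf_k]=w_k\mathbb E(1-|f_k|^2)$. Hence
$$\Psi_k^\infty(t)=M_k+\omega_k(1-Q_k),\qquad M_k=\mathbb Ef_k(z),\quad Q_k=\mathbb E|f_k(z)|^2. \tag{4}$$
In particular, $\Psi^\infty$ is jointly smooth in $(s,t)$, including at $s=0$.

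For a multi-index $\nu\in\mathbb N_0^K$, let $|\nu|=\sum_j\nu_j$ and $\|\nu\|=\sum_{j>0}|\nu_j-\nu_{-j}|$. Call $\sum_jj\nu_j$ its *frequency*. Expanding the exponential and the Gaussian moments gives
$$Z_k(z)=\sum_{\nu\text{ of frequency }k}\frac{z^\nu}{\nu!},\qquad \mathbb E\bar Y^\nu=O(s^{\|\nu\|}). \tag{5}$$
If $\nu$ contains no opposite pair $j,-j$, then $\mathbb E\bar Y^\nu=\bar\alpha^\nu$.

### A.2 Effective Dynamics

**Lemma 1.** For both algorithms,
$$\Psi_k^\infty(t)=(1+d_k)t_k+s^4F_k(t)+D_k(t),\qquad \|D\|_{C^1}=O(s^5),\quad D(\mathbf 1)=0.$$
For classical EM, $d_k=s^2\rho_k(1-|t_k|^2)(1-2s^2\rho_k|t_k|^2)$. For adaptive EM, $d_k=0$.

*Proof.* Dividing the series for $Z_k$ by $Z_0=1+\sum_{j>0}|z_j|^2+O(\|z\|^3)$ gives
$$f_k=z_k+\frac12\sum_{a+b=k}z_az_b-\frac12z_k|z_k|^2+P_3+P_4+O(\|z\|^5).$$
Here $P_3$ and $P_4$ are homogeneous of degrees three and four, and their monomials have frequency $k$. No monomial of $P_3$ contains an opposite pair, so none contains $z_k$. By (5) and $\mathbb E[\bar Y_k|Y_k|^2]=2\bar\alpha_k+O(s^3)$,
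$$M_k=w_k\bar\alpha_k(1-|w_k|^2)+\frac12\sum_{a+b=k}w_a\bar\alpha_aw_b\bar\alpha_b+O(s^5).$$
In $\mathbb E|f_k|^2$, the cubic terms contain no opposite pair and contribute $O(s^6)$. The quartic terms may be evaluated at $\alpha=0$, with error $O(s^5)$. Wick's formula gives
$$Q_k=|w_k|^2(1+|\alpha_k|^2)-2|w_k|^4+\frac12\sum_{a+b=k}|w_aw_b|^2+O(s^5).$$
Write $q=s^2\rho_k$. Substitution in (4) yields
$$\Psi_k^\infty=\omega_k\big[1+q(1-|\omega_k|^2)(1-2q|\omega_k|^2)\big]+s^4F_k(\omega)+O(s^5). \tag{6}$$
This is the claimed expansion for classical EM.

For adaptive EM, $t_k=\omega_k[1+q(1-|t_k|^2)]$. Taking squared moduli shows that
$$1-|t_k|^2=(1-|\omega_k|^2)(1-2q|\omega_k|^2)+O(q^2).$$
The first term of (6) is therefore $t_k+O(s^6)$, and $F(\omega)=F(t)+O(s^2)$.

Joint smoothness and Taylor's theorem in $s$ give the remainder bound in $C^1$. Finally, $D(\mathbf 1)=0$ because $\mathbf 1$ is a fixed point at which $d$ and $F$ vanish. ∎

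### A.3 Positivity of the Generated Harmonics

For $k\in[L]$, let $\mathcal M_k$ be the set of coordinatewise minimal multi-indices of frequency $k$. It is finite by Dickson's lemma. By minimality, its elements contain no nonzero sub-index of frequency zero. Assign each $\nu$ of frequency $k$ to one $\mu\in\mathcal M_k$ with $\mu\le\nu$. Then (5) gives
$$f_k(z)=\sum_{\mu\in\mathcal M_k}z^\mu R_\mu(z),\qquad R_\mu(z)=\frac1{Z_0(z)}\sum_{\nu\text{ assigned to }\mu}\frac{z^{\nu-\mu}}{\nu!}. \tag{7}$$
We have $R_\mu(0)=1/\mu!$, and all Taylor monomials of $R_\mu$ have frequency zero. Jensen's inequality gives $Z_0\ge1$, so each derivative of $R_\mu$ is bounded by $Ce^{C\|z\|}$.

**Lemma 2.** For classical EM,
$$M_k=\sum_{\mu\in\mathcal M_k}\frac{s^{2|\mu|}\rho^\mu t^\mu}{\mu!}\,(1+O(s)).$$
If $t$ is real, then $M_k$ is real.

*Proof.* It suffices to show that $\mathbb E[\bar Y^\mu R_\mu(z)]=\bar\alpha^\mu/\mu!+O(s^{|\mu|+1})$. Expand $R_\mu$ through degree $|\mu|$. The constant term gives the main term, and the Taylor remainder has the required size.

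A nonconstant monomial $z^\beta$ contributes $O(s^{|\beta|+\|\mu+\beta\|})$. The triangle inequality gives
$$|\beta|+\|\mu+\beta\|\ge\|\mu\|=|\mu|.$$
Equality would force $\beta_j\le\mu_{-j}$ for all $j$. The reflection of $\beta$ would then be a nonzero sub-index of $\mu$ of frequency zero, which is impossible. So the exponent is at least $|\mu|+1$.

For real $t$, the vector with coordinates $z_j=t_j(|\alpha_j|^2+\alpha_j\bar\xi_j)$ has the same law as its conjugate. Since $f_k(\bar z)=\overline{f_k(z)}$, the expectation $M_k$ is real. ∎

### A.4 Difference between Empirical and Population Dynamics

**Lemma 3.** With probability at least $1-\delta$, we have $p_k-\mathbb Ep_k=O(\zeta)$ for all $k$, and the following hold.

(a) For adaptive EM, $\Psi_k-\Psi_k^\infty=O(s\zeta)$.

(b) For classical EM, $\Psi_k-\Psi_k^\infty=(p_k-\mathbb Ep_k)t_k+O(s\zeta)$, and $\Psi_k(t)=p_kt_k+O(s\|t\|^2)$.

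(c) For classical EM, $\Psi-\Psi^\infty$ has Lipschitz constant $O(\zeta)$, and
$$|\Psi_k-\Psi_k^\infty|\le C\zeta\sum_{\mu\in\mathcal M_k}s^{|\mu|-1}|t^\mu|.$$

*Proof.* On the unit ball of $\mathbb C^L$, define
$$G_{k,\mu}(w)=(\mathbb E_n-\mathbb E)\big[Y_k\bar Y^\mu R_\mu(w\bar Y)\big],$$
where $w\bar Y$ is the coordinatewise product. Each $w$-derivative of the integrand has uniformly bounded second moment. Thus $\mathbb E\|G_{k,\mu}\|_{H^{L+2}}^2\le C/n$. By Sobolev embedding and Markov's inequality, with probability at least $1-\delta$ all these functions have $C^1$ norm $O(\zeta)$.

By (7), $(\mathbb E_n-\mathbb E)[Y_kf_k]=\sum_\mu w^\mu G_{k,\mu}(w)$. Dividing by $\alpha_k$ proves (c). For the only index of degree one, $G_{k,\mu}(0)=p_k-\mathbb Ep_k$. Consequently,
$$\mathbb E_n[Y_kf_k]=w_kp_k+J_k(w)+O(\zeta\|w\|^2),\qquad J_k(w):=\mathbb E[Y_k(f_k-z_k)].$$
The function $J_k$ has bounded second derivatives, and both $J_k$ and its gradient vanish at zero. This proves (b).

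For adaptive EM, put $u_k=\alpha_kt_k$, so that $w_kp_k=u_k+w_k|u_k|^2$. Replacing $p$ by its mean changes $w$ by $O(s\zeta)$. It therefore changes $u_k+w_k|u_k|^2+J_k(w)$ by $O(s^2\zeta)$. Dividing by $\alpha_k$ proves (a). ∎

We work on this event from now on. In particular, the estimated variances are positive on the bounded sets we consider.

### A.5 Convergence near the Signal

**Lemma 4.** There is a constant $r>0$ such that, for either algorithm, $\operatorname{dist}(t,\mathbf 1)\le r$ implies that the $m$-th iterate from $t$ is within distance $Ce^{-cs^4m}+C\eta$ of $\mathbf 1$, modulo shifts.

*Proof.* Write $t_k=e^{x_k+iy_k}$, with $x$ even and $y$ odd on $K$. Use the inner product $\langle x,x'\rangle=\sum_{k>0}\rho_kx_kx_k'$. After a shift, $y$ is orthogonal to the vector $(k)_k$. Put $N=\max(\|x\|,\|y\|)$. Linearizing (3) gives
$$F_k/t_k=-(Hx)_k-i(Hy)_k+O(N^2),\qquad (Hx)_k:=\frac12\sum_{a+b+k=0}\rho_a\rho_b(x_a+x_b+x_k).$$
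For vectors of the same parity, symmetrization gives
$$\langle x,Hx'\rangle=\frac1{12}\sum_{\substack{a,b,k\in K\\a+b+k=0}}\rho_a\rho_b\rho_k\,(x_a+x_b+x_k)(x_a'+x_b'+x_k'). \tag{8}$$

Suppose all these triple sums vanish for an even vector $x$. The triples $(1,k,-k-1)$ give $x_{k+1}=-x_1-x_k$, so $x_2=x_4=-2x_1$. The triple $(2,2,-4)$ then forces $x=0$. For an odd vector, the triples $(1,k,-k-1)$ give $y_k=ky_1$. Thus $H$ is positive definite on even vectors, and on odd vectors orthogonal to $(k)_k$.

By Lemmas 1 and 3,
$$\log(\Psi_k/t_k)=\ell_k-s^4(Hx+iHy)_k+s^4O(N^2+sN+\eta),$$
where $\ell_k$ is real. For adaptive EM, $\ell_k=0$. For classical EM,
$$\ell_k=-2s^2\rho_k(1+O(N+s^2))x_k+O(s^3\eta).$$
For $N$ below a small constant, it follows that
$$\|y^+\|\le(1-cs^4)N+Cs^4\eta.$$
The same bound holds for $\|x^+\|$ in the adaptive case. In the classical case, $\|x^+\|\le(1-cs^2)N+Cs^3\eta$.

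Projecting $y^+$ off $(k)_k$ is a shift and does not increase its norm. Hence, for a large constant $C'$,
$$(N^+-C'\eta)_+\le(1-cs^4)(N-C'\eta)_+ .$$
Since $\eta$ is small, the iterates remain in the region where this estimate holds. Iteration proves the lemma. ∎

## B Adaptive EM

**Lemma 5.** If $t(0)\in[0,\infty)^L$ and $t_1(0)>0$, the solution of (3) converges to $\mathbf 1$.

*Proof.* Real vectors remain real, and on them
$$F_k=\frac12\sum_{a+b=k}\rho_a\rho_b\,t_at_b(1-t_at_bt_k).$$
The nonnegative orthant is invariant because $F_k\ge0$ on its face $t_k=0$. On compact time intervals, $\dot t_1\ge-Ct_1$ and $\dot t_k\ge ct_1t_{k-1}-Ct_k$ for $k\ge2$. By induction, every coordinate is positive at positive times.

Define
$$V(t)=\sum_{k=1}^L\rho_k\Big(t_k^2\log t_k-\frac{t_k^2}2\Big).$$
Write $P_{abk}=t_at_bt_k$. The symmetrization used in (8) gives
$$\dot V=\frac16\sum_{\substack{a,b,k\in K\\a+b+k=0}}\rho_a\rho_b\rho_k\,P_{abk}(1-P_{abk})\log P_{abk}\le0.$$
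Since $V$ is coercive, the solution exists for all time and its coordinates are bounded by some $B\ge1$.

If $t_k\le B^{-2}$, every summand of $F_k$ is nonnegative. Therefore $t_k(\tau)\ge\min\{t_k(1),B^{-2}\}$ for $\tau\ge1$. The trajectory thus stays in a compact subset of the open orthant.

By LaSalle's invariance principle, all $P_{abk}$ equal one at each limit point. There the even vector $\log t$ has vanishing triple sums, so it is zero by the proof of Lemma 4. ∎

**Proof of Theorem 1.** Shift the initialization so that $t_1^0>0$. This number lies in a fixed compact interval of $(0,\infty)$. By Lemma 5, continuity and compactness, there is a constant $\tau_0$ such that each flow started at $(t_1^0,0,\dots,0)$ comes within $r/2$ of $\mathbf 1$ at some time at most $\tau_0$. These flows remain in one bounded set on $[0,\tau_0]$.

On a bounded neighborhood of that set, Lemmas 1 and 3(a) give
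$$\Psi(t)=t+s^4\big(F(t)+O(s+\eta)\big).$$
This is a perturbed Euler scheme with step $s^4$. For an $(R,\varepsilon)$-low-pass initialization, the discrete Grönwall inequality bounds its distance from the flow by $C(\varepsilon+s+\eta)$ during the first $\tau_0s^{-4}$ iterations.

Choose the constants in the theorem so that this bound is below $r/4$. Some iterate in this period then lies within $r$ of $\mathbf 1$, and Lemma 4 applies. The earlier iterates are bounded, so (2) holds for all $m$ after enlarging $C$. ∎

## C Classical EM

In Theorems 2 and 3 we have $\zeta\le s^4$. Lemmas 1 and 3 therefore give
$$\Psi_k(t)=\big[1+s^2\rho_k(1-|t_k|^2)\big]t_k+g_k(t),\qquad g(0)=0,\quad \operatorname{Lip}(g)=O(s^4). \tag{9}$$
The population map has the same form. For fixed $B\ge2$, the set $\|t\|_\infty\le B$ is invariant: a coordinate of modulus at least $3/2$ shrinks, and any other coordinate moves by $O(s^2)$.

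### C.1 Low-Pass Initialization

**Proof of Theorem 2.** Shift so that $t_1^0>0$, and first run population EM from $(t_1^0,0,\dots,0)$. By (4), Lemma 2 and $Q_k\le1$, all iterates are real and nonnegative.

The multi-index consisting of $k$ copies of $1$ belongs to $\mathcal M_k$. After one step, every coordinate is therefore at least $cs^{2L}$. The index of degree one gives $M_k\ge s^2\rho_kt_k/2$, while $Q_k\le s^2\rho_kt_k^2+Cs^4$. Hence
$$t_k^+\ge(1+s^2\rho_k/5)\,t_k\qquad\text{when }t_k\le1/2.$$
Once $t_k\ge1/2$, equation (9) keeps it there and gives $|t_k^+-1|\le(1-cs^2)|t_k-1|+Cs^4$. The population iterate is thus within $r/2$ of $\mathbf 1$ at some time
$$m_*\le\frac{11L\log\sigma+C}{s^2\rho_{\min}}.$$

As a map of $\mathbb R^2$, the function $t\mapsto t(1-|t|^2)$ has a symmetric Jacobian with eigenvalues $1-|t|^2$ and $1-3|t|^2$. By (9), the Lipschitz constant of $\Psi^\infty$ in the maximum norm is at most $\Lambda=1+s^2\rho_{\max}+Cs^4$. For large $\sigma$, we have $\Lambda^{m_*}\le\sigma^{12L\rho_{\max}/\rho_{\min}}$.

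The empirical trajectory starts within $O(\sigma^{-A})$ of the population trajectory, and each step adds an error $O(\zeta)=O(\sigma^{-A})$. Their distance at time $m_*$ is at most
$$C\sigma^{2-A}\Lambda^{m_*}\le C\sigma^{2-L}<r/2.$$
Lemma 4 now gives (2), since $m_*\le\sigma^4$. ∎

### C.2 Condensation on the First Harmonic

Assumption 2 holds from here on. Put $h=s^{2L+4}$.

**Lemma 6.** Suppose $0<\|\theta^0\|_2=\varepsilon\le\sigma^{-C}$ and $|\theta_1^0|\ge s\varepsilon$. After $O(\sigma^2\log(1/\varepsilon))$ iterations,
$$h\le|t_1|\le2h,\qquad \max_{k\ge2}|t_k|\le Cs^{2L+1}h.$$

*Proof.* Since $p_k=1+s^2\rho_k+O(s^4)$, we have $1<p_k\le p_1^{1-c}$ for $k\ge2$. Stop at the first $m$ with $p_1^m|t_1^0|\ge3h/2$. This time has the stated order. Up to then, $a_m:=p_1^m\|t^0\|_\infty\le C\sigma h$.

If $\|t(l)\|_\infty\le2a_l$ for all $l<m$, Lemma 3(b) and variation of constants give
$$|t_k(m)-p_k^mt_k^0|\le Cs\sum_{l<m}p_1^{m-l}a_l^2\le C\sigma a_m^2\le a_m .$$
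By induction, this estimate holds up to the stopping time. There its error term is at most $C\sigma^3h^2=Cs^{2L+1}h$.

At the stopping time, we also have $p_k^m|t_k^0|\le C\sigma h(\varepsilon/h)^c$ for $k\ge2$. This is at most $s^{2L+1}h$ if the exponent in the bound on $\varepsilon$ is large enough. ∎

### C.3 Growth of the Higher Harmonics

**Proof of Theorem 3.** The variable $|\theta_1^0|^2/\varepsilon^2$ has law $\mathrm{Beta}(1,L-1)$. Thus Lemma 6 applies except with probability at most $Ls^2$. Restart the clock at the time it provides, and shift so that $t_1(0)>0$.

Set $\gamma_k=1+s^2\rho_k$ and define
$$T_1=\frac{\log(1/h)}{\log\gamma_1},\qquad T_k=T_{\lceil k/2\rceil}+\frac{2\log\sigma}{\log\gamma_k}\quad(k\ge2),$$
$$E_k(m)=\gamma_k^{m-T_k},\qquad e_k(m)=\min\{1,E_k(m)\}.$$
The times $T_k$ increase with $k$. We work up to $T=\lceil T_L+\sigma^2\log\sigma\rceil$, so $s^4T=O(s^2\log\sigma)$.

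Let $B_k(m)=\max_{j\ge k}|t_j(m)|$. We prove by induction on $k$ that, for $m\le T$,
$$\text{(i) }B_k\le Ce_k,\qquad \text{(ii) }\big|t_k-|t_k|\big|\le Cs^ce_k,\qquad \text{(iii) }|t_k|\ge c\ \text{ if }m\ge T_k .$$
Assume these statements for all smaller indices.

*Step 1: contributions of lower frequencies.* Let $t^{<k}$ be $t$ with coordinates $k,\dots,L$ set to zero. For $j\ge k$, equation (9) gives $g_j(t)=\Psi_j(t^{<k})+O(s^4B_k)$. By (4) and Lemmas 2 and 3(c),
$$g_j(t)=\sum_{\substack{\mu\in\mathcal M_j\\ \operatorname{supp}\mu\subset(-k,k)}}b_\mu t^\mu+O(s^4B_k). \tag{10}$$
Here $b_\mu=s^4\rho^\mu(1+O(s))/\mu!$ if $|\mu|=2$, and $b_\mu=O(s^{|\mu|+3})$ if $|\mu|\ge3$. The sum is empty for $k=1$.

Consider a monomial in (10) of degree $q$, and let $a<k$ be the largest absolute value of an index in its support. Then $a\ge\lceil k/q\rceil$, and $|t^\mu|\le Ce_a$ by induction. Since $\gamma_a>\gamma_k>1$, summing geometric series on both sides of $T_a$ gives
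$$\sum_{m\ge0}\frac{e_a(m)}{E_k(m)}\le Cs^{-2}\gamma_k^{T_k-T_a}. \tag{11}$$

If $q=2$, then $\gamma_k^{T_k-T_a}\le\sigma^2$. If $q\ge3$, put $p=\lceil\log_2q\rceil\ge2$. Applying $j\mapsto\lceil j/2\rceil$ at most $p$ times takes $k$ to an index at most $a$. The first halving contributes a factor $\sigma^2$. Each later one contributes at most $\sigma^{2-c}$, by Assumption 2. Hence $\gamma_k^{T_k-T_a}\le\sigma^{2p-c}$. Since $2p\le q+1$, we obtain
$$\sum_{m\le T}\frac{|b_\mu t^\mu|}{E_k(m)}=\begin{cases}O(1),&|\mu|=2,\\ O(s^c),&|\mu|\ge3.\end{cases} \tag{12}$$

*Step 2: the upper bound.* We have $B_1(0)/E_1(0)\le2$. For $k\ge2$, the bound $E_k(0)\ge hs^{2L}$ and Lemma 6 give $B_k(0)/E_k(0)=O(s)$. By (9) and (10),
$$B_k(m+1)\le(\gamma_k+Cs^4)B_k(m)+\sum_\mu|b_\mu t^\mu|,$$
where the sum includes the monomials for all $j\ge k$. Divide by $E_k(m+1)$ and use (12) and $s^4T=o(1)$. This gives $B_k\le CE_k$. Since also $B_k\le2$, statement (i) follows.

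*Step 3: the phase and the lower bound.* First let $m\le\lceil T_k\rceil$. By (i), $s^2\sum_{l<m}|t_k(l)|^2\le C$. So any product of consecutive multipliers in (9) is positive and within a constant factor of the corresponding power of $\gamma_k$. Variation of constants expresses $t_k(m)/E_k(m)$ as a combination of
$$\frac{t_k(0)}{E_k(0)}\qquad\text{and}\qquad\frac{g_k(t(l))}{E_k(l)}\quad(l<m),$$
with real weights in $[c,C]$.

In (10) with $j=k$, each quadratic monomial is $t_at_b$ with $0<a,b<k$. By induction, $t_at_b=|t_at_b|+O(s^ce_{\max(a,b)})$. Equations (11) and (12) show that replacing $g_k$ by
$$\frac{s^4}2\sum_{a=1}^{k-1}\rho_a\rho_{k-a}|t_at_{k-a}|$$
changes the combination by $O(s^c)$. The initial term is $O(s)$ for $k\ge2$ and belongs to $[1,2]$ for $k=1$. Thus $t_k(m)/E_k(m)$ is a nonnegative number plus $O(s^c)$. This proves (ii) up to time $\lceil T_k\rceil$.

At that time, the nonnegative number is at least $c$. For $k=1$, this follows from the initial term. For $k\ge2$, consider the $\lceil\sigma^2\rceil$ iterations following $T_{\lceil k/2\rceil}$. During them, $|t_{\lceil k/2\rceil}t_{\lfloor k/2\rfloor}|\ge c$ by (iii), while $E_k\le Cs^2$. Their total contribution is at least $c\sigma^2s^4/s^2=c$.

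After time $\lceil T_k\rceil$, equation (9) keeps $|t_k|$ bounded below and changes its argument by $O(s^4)$ per step. The total change is $O(s^2\log\sigma)$. This proves (ii) and (iii) up to time $T$ and completes the induction.

*Step 4: convergence.* After time $T_L$, all moduli lie in $[c,2]$. By (9),
$$\big||t_k^+|-1\big|\le(1-cs^2)\big||t_k|-1\big|+Cs^4.$$
Together with (ii), this gives $t(T)=\mathbf 1+O(s^c)$. The total time, including that of Lemma 6, is $O(\sigma^2\log(1/\varepsilon))$. Lemma 4 completes the proof. ∎
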